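# Minimax Robustness to Spurious Correlations from Invariant Pairs with Arbitrary Noise Covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

Geometric Robustness via Invariant Training (GRIT) protects a linear probe by removing the top $r$ principal directions of $k$ noisy invariant pairs. Its $O(1/\sqrt k)$ guarantee requires exactly isotropic pair noise. We prove a finite-sample bound for sub-Gaussian noise with any unknown covariance. We also show that, at high confidence, no rank-$r$ constraint improves on it by more than a constant, whatever the noise spectrum. The bound contains the best known isotropic rate and shows that this rate is special. With one noise spike above the isotropic level, the worst-case error does not vanish when $r$ equals the spurious dimension. With one more direction removed, the optimal rate is $(d/k)^{1/4}$. Decaying noise spectra instead give dimension-free rates faster than $1/\sqrt k$. Finally, a convex penalty competes with the best invariant predictor at rate $(d/k)^{1/4}$ plus a bias term, and both terms are necessary for every learner with the same norm budget.

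## 1 Introduction

A probe on frozen features can exploit correlations that disappear at deployment. Invariant pairs, which share their content but differ in spurious attributes, indicate which directions the probe should ignore. Such pairs are imperfect, and the errors of an image editor or a matching heuristic have no reason to be equally large in all feature directions.

Existing guarantees for GRIT assume that they are. The main theorem of Bai et al. [I, Theorem 2] bounds the gap between test and training risk at rate $\sqrt{d\log d/k}$ under isotropic noise. A later manuscript [Bai et al., II] removes the logarithm, the signal condition number and the requirement $k\ge d$, but keeps isotropy. PCA bounds for non-isotropic noise [Vaswani and Narayanamurthy, 2017] have a bias that does not decay with $k$, and they need the anisotropy to be weaker than the signal. Bai et al. [I, Section E] leave open adversarial noise and heteroscedastic noise aligned with the spurious subspace. (Section A discusses further related work.)

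This leads to our question: **How much robustness can $k$ invariant pairs provide when the covariance of their noise is arbitrary and unknown?**

A robust constraint only has to *contain* the spurious subspace, so spare rank can absorb large noise directions. However, a noise direction that is nearly parallel to a spurious one changes the pair covariance only to second order in their angle. Sampling error can hide this change. We quantify both effects and make three contributions:

- We prove a finite-sample bound for unmodified GRIT under any noise covariance, and extend it to underselected rank and adversarial pairs.
- We prove a matching lower bound over all rank-$r$ constraints. One noise spike changes the optimal rate from $k^{-1/2}$ to $k^{-1/4}$.
- We determine the minimax excess test risk over norm-bounded learners and attain it with a convex program.

## 2 Problem Setup

We consider linear predictors $w^\top z$ on fixed features $z\in\mathbb R^d$. Their training and test logistic risks are $\mathcal L_{\rm tr}(w)$ and $\mathcal L_{\rm te}(w)$. Eigenvalues are in decreasing order, and $\|\cdot\|$ is the Euclidean or operator norm.

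**Distribution Shifts.** We keep the shift model of Bai et al. [I].

**Assumption 1 (Spurious Shift).** *We have $\mathbb R^d=\mathcal S_{\rm core}\oplus\mathcal S_{\rm sp}$ with $1\le s:=\dim\mathcal S_{\rm sp}<d$. The law of $(z_{\rm core},y)$ is the same in training and test, and the features have finite second moments.*

The two distributions can then be coupled so that labels agree and $z_{\rm test}=z+\Delta$ with $\Delta\in\mathcal S_{\rm sp}$ [Bai et al., I, Lemma 1]. Let $\Sigma^{\rm te}=\mathbb E[\Delta\Delta^\top]$ and $\lambda_1^{\rm te}=\|\Sigma^{\rm te}\|$.

**Observation Model.** Only the assumption on the noise changes.

**Assumption 2 (Pairs with Arbitrary Noise Covariance).** *We observe pair differences $\delta_i=v_i+\xi_i$ for $i=1,\dots,k$, with the following properties.*

1. *Signal: The fixed vectors $v_i$ span $\mathcal S_{\rm sp}$. We write $\Sigma_k=\frac1k\sum_iv_iv_i^\top$ and $g=\lambda_s(\Sigma_k)>0$.*
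2. *Noise: The $\xi_i$ are independent and centered, with unknown average covariance $\Gamma=\frac1k\sum_i\mathbb E[\xi_i\xi_i^\top]$. For all $i$ and $x$, $\mathbb E e^{x^\top\xi_i}\le e^{K^2x^\top\Gamma x/2}$.*

We split the covariance into an isotropic *floor* and an *excess*:
$$\Gamma=\sigma^2I+B,\qquad B\succeq0,\qquad b_j=\lambda_j(B),\qquad\gamma_j=\sigma^2+b_j .$$
Any $\sigma^2\in[0,\lambda_d(\Gamma)]$ may be used. The earlier theory is the case $B=0$. Constants $c,C>0$ may change between lines. They depend only on $K$ in upper bounds and are universal in lower bounds. For a failure probability $\eta\in(0,1)$, we put $t=\log(e/\eta)$.

## 3 GRIT and a Floor-Corrected Penalty

Let $\tilde Q_r$ contain the top $r$ eigenvectors of $\tilde\Sigma_k=\frac1k\sum_i\delta_i\delta_i^\top$. GRIT [Bai et al., I] minimizes the empirical training risk $\hat{\mathcal L}_{\rm tr}$ subject to $w^\top\tilde Q_r=0$.

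A hard constraint can also remove useful features. To compete with the best invariant predictor, we therefore also study the convex program
$$\hat w\in\arg\min_{\|w\|\le R}\ \hat{\mathcal L}_{\rm tr}(w)+\sqrt{2\bar\kappa\,w^\top\bar\Sigma_kw},\qquad\bar\Sigma_k=\tilde\Sigma_k-\lambda_d(\tilde\Sigma_k)I .\tag{1}$$
Here $R$ is a norm budget and $\bar\kappa$ is the shift size to be protected against. Neither method needs to know $\Gamma$.

## 4 Theoretical Guarantees for Robust Linear Probing

We first reduce the risk gap to a geometric quantity and then bound that quantity from both sides. All proofs are in Section C.

**Error Decomposition.** Let $\kappa$ be the least number with $\Sigma^{\rm te}\preceq\kappa\Sigma_k$, so that $\kappa\le\lambda_1^{\rm te}/g$. Part (a) below is the argument of Bai et al. [I], and part (b) is a converse.

**Lemma 1 (Risk Gap).**

*(a) Every $w$ satisfies $\mathcal L_{\rm te}(w)\le\mathcal L_{\rm tr}(w)+\sqrt{\kappa\,w^\top\Sigma_kw}$.*

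*(b) Fix $x\in\mathbb R^d$, $\rho>0$ and a unit vector $u\in\mathcal S_{\rm sp}$. Let $y\in\{\pm1\}$ have $\mathbb P(y=1)=e/(1+e)$. Set $z=x$ in training and $z=x+\rho yu$ in test. Then Assumption 1 holds and $\lambda_1^{\rm te}=\rho^2$. Moreover, $\mathcal L_{\rm tr}(w)=\varphi(w^\top x)$ for a fixed strictly convex function $\varphi$ minimized at $1$, and*
$$\mathcal L_{\rm te}(w)\ge\mathcal L_{\rm tr}(w)+\rho|w^\top u|/4\quad\text{whenever }w^\top u\le0 .$$

**Finite-Sample Analysis.** For a *spare rank* $0\le q<d$, define
$$\omega=\sigma^2\sqrt{\frac{d+t}k},\qquad\varepsilon_q=b_{q+1}+\omega,\qquad\tau_q=\frac{\sum_{j>q}\gamma_j+(s+q+t)\gamma_{q+1}}k,$$
$$\Psi_q=\tau_q+\varepsilon_q\min\Big\{1,\frac{b_1+\varepsilon_q}{g}\Big\}.\tag{2}$$

**Theorem 1 (Generalization Bound for Arbitrary Noise Covariance).** *Let Assumptions 1 and 2 hold. Fix $q$ such that either $q=0$ or $k\ge C(s+q+t)$. With probability at least $1-\eta$, for all $r\ge s+q$ and all $w$ with $w^\top\tilde Q_r=0$, we have $w^\top\Sigma_kw\le C\Psi_q\|w\|^2$. Consequently,*
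$$\mathcal L_{\rm te}(w)-\mathcal L_{\rm tr}(w)\le C\|w\|\sqrt{\kappa\Psi_q}\le C\|w\|\sqrt{\lambda_1^{\rm te}}\sqrt{\Psi_q/g}.$$
*For squared loss, the test risk is at most twice the training risk plus $C\|w\|^2\kappa\Psi_q$.*

The term $\tau_q$ is the sampling error caused by noise outside its $q$ largest directions. The term $\varepsilon_q$ is the level below which an eigendirection can escape removal, either for lack of rank ($b_{q+1}$) or because fluctuations of the floor hide it ($\omega$). The $q$ largest noise eigenvalues enter only through a factor that is at most one. They may therefore be arbitrarily larger than the signal.

For $B=0$ and $q=0$, the theorem holds for every $k$ and gives
$$\sqrt{\Psi_0/g}\le C\Big(\frac\sigma{\sqrt g}+\frac{\sigma^2}g\Big)\sqrt{\frac{d+t}k}.$$
This implies Theorem 2 of Bai et al. [I] and recovers the sharper finite-pair rate of Bai et al. [II].

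**Optimality.** A *rank-$r$ rule* is any possibly randomized map from the pairs to a $(d-r)$-dimensional subspace $\mathcal W$ of allowed predictors. Its misalignment is
$$\operatorname{mis}(\mathcal W)=\max\{\|P_{\rm sp}w\|:w\in\mathcal W,\ \|w\|=1\},$$
where $P_{\rm sp}$ is the orthogonal projector onto $\mathcal S_{\rm sp}$. By Theorem 1, GRIT has $\operatorname{mis}^2\le\min\{1,C\Psi_q/g\}$.

Misalignment also limits any guarantee that is uniform over tasks. Take a maximizer $w$ and apply Lemma 1(b) with $x=w$ and $u=-P_{\rm sp}w/\|P_{\rm sp}w\|$. Then $w$ is the minimum-norm minimizer of the training risk, and its risk gap is at least $\frac14\|w\|\sqrt{\lambda_1^{\rm te}}\operatorname{mis}(\mathcal W)$.

**Theorem 2 (Lower Bound for Every Noise Spectrum).** *Let $1\le s\le r$, $q=r-s$, $d\ge\max\{4,2r\}$, $t\ge C$ and $k\ge C(s+t)$. Put $p=q$ if $t\ge C(q+1)$, and $p=2q$ otherwise. Fix any numbers $g>0$, $\sigma\ge0$ and $b_1\ge\dots\ge b_d\ge0$, and compute $\Psi_p$ from them. For every rank-$r$ rule there is an instance with $\lambda_s(\Sigma_k)\ge g$ and i.i.d. $\mathcal N(0,\sigma^2I+B)$ noise, where $0\le\lambda_j(B)\le b_j$ for all $j$, on which*
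$$\mathbb P\big(\operatorname{mis}(\mathcal W)^2\ge c\min\{1,\Psi_p/g\}\big)>\eta .$$

Thus, when also $k\ge C(r+t)$ and $t\ge C(q+1)$, GRIT is minimax optimal for every spectrum, with no logarithmic gap. At a small constant $\eta$, it is optimal whenever $\Psi_{2q}\asymp\Psi_q$.

**Excess Test Risk.** We now include the cost of invariance to the training risk. Call $w^*$ *invariant* if $w^*\perp\mathcal S_{\rm sp}$. Such a predictor has equal training and test risk.

**Theorem 3 (Competing with Invariant Predictors).** *Let Assumptions 1 and 2 hold, with $k\ge C(d+t)$ and $\bar\kappa\ge\kappa$. With probability at least $1-\eta$, the following holds for every invariant $w^*$ with $0<\|w^*\|\le R$ and every $\beta\ge w^{*\top}Bw^*/\|w^*\|^2$. The solution of (1) satisfies*
$$\mathcal L_{\rm te}(\hat w)-\mathcal L_{\rm te}(w^*)\le CR\sqrt{\bar\kappa\Big(\beta+\sigma^2\sqrt{\tfrac{d+t}k}\Big)}+2\sup_{\|w\|\le R}|\hat{\mathcal L}_{\rm tr}(w)-\mathcal L_{\rm tr}(w)|.$$

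Only the excess noise along $w^*$ enters this bound. The last term is the usual in-domain generalization error.

**Theorem 4 (Lower Bound for All Learners).** *Let $d\ge\max\{4,2s\}$ and $k\ge Cd$. Fix $g,\rho,R>0$ and $\sigma,\beta\ge0$. Consider any learner that sees the pairs and the entire training distribution, and returns $\hat w$ with $\|\hat w\|\le R$. There is an instance with i.i.d. $\mathcal N(0,\sigma^2I+B)$ noise, $B\succeq0$, $\lambda_s(\Sigma_k)\ge g$ and $\lambda_1^{\rm te}=\rho^2$ that has the following properties.*

1. *An invariant $w^*$ with $\|w^*\|=R$ and $w^{*\top}Bw^*\le\beta R^2$ minimizes the training risk.*
2. *With probability at least $1/50$,*
$$\mathcal L_{\rm te}(\hat w)-\mathcal L_{\rm te}(w^*)\ge c\min\Big\{1,\ \rho R,\ \rho R\sqrt{\big(\beta+\sigma^2\sqrt{d/k}\big)/g}\Big\}.$$

*For learners of unrestricted norm, the same holds with $\sqrt{1/k}$ in place of $\sqrt{d/k}$.*

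With $\bar\kappa=\rho^2/g$, Theorems 3 and 4 match at constant confidence whenever the third entry of the minimum is the smallest. In particular, the rate $(d/k)^{1/4}$ is unavoidable even when the ideal predictor is exposed to no excess noise.

## 5 Evaluation on Noise Models

Table 1 evaluates (2) on several spectra. In the first three rows, the floor $\sigma$ is positive.

**Table 1:** Minimax misalignment, up to constants, for large $k$ and a sufficiently small fixed $\eta$. We take $s\le r\le d/2$. GRIT attains every entry.

| Noise | Rank | Misalignment |
|---|---|---|
| Isotropic | $r\ge s$ | $(\sigma/\sqrt g+\sigma^2/g)\sqrt{d/k}$ (previously known at $r=s$) |
| Floor and $m$ spikes of height at most $b$ | $r<s+m$ | $\min\{1,b/g\}$ |
| Floor and $m$ spikes of height at most $b$ | $r\ge s+m$ | $(\sigma/\sqrt g)\min\{1,b/g\}^{1/2}(d/k)^{1/4}$ |
| $\sigma=0$ and $b_j=j^{-\alpha}$, with fixed $\alpha>1$ | $r-s=\lfloor ck\rfloor$ | $k^{-\alpha/2}/\sqrt g$ |
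| $\sigma=0$ and $\operatorname{rank}B\le m$ | $r\ge s+m$ | $0$ |

Rows two and three answer the question of Bai et al. [I] about noise aligned with the spurious subspace. Extra rank is necessary, and even with it the rate $1/\sqrt k$ is lost. Rows four and five address their Remark 6 on low-dimensional noise: without a floor, the upper bound has no explicit dependence on $d$.

## 6 Extensions

**Underselected Rank and Adversarial Pairs.** The proof of Theorem 1 also covers $r<s$ and arbitrary additional pairs.

**Proposition 1 (Allocating the Rank).** *On the event of Theorem 1, the following holds for all integers $j,m\ge0$ and $j+q+m\le r<d$. Append $m$ arbitrary vectors, possibly chosen after seeing the data, to $\delta_1,\dots,\delta_k$. Run GRIT with rank $r$ on the enlarged collection. Then every feasible $w$ satisfies*
$$\mathcal L_{\rm te}(w)\le\mathcal L_{\rm tr}(w)+C\|w\|\sqrt{\kappa\big(\lambda_{j+1}(\Sigma_k)+\varepsilon_q+\tau_q\big)} .$$

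One unit of rank pays for one signal direction, one noise direction or one adversarial pair. GRIT attains the bound for each such allocation without being told which to use.

## References

Z. Allen-Zhu and Y. Li. LazySVD: Even faster SVD decomposition yet without agonizing pain. *NeurIPS*, 2016.

T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. AMS*, 1955.

[I] R. Bai, Y. Ji, M. Kim, E. Currie, Z. Zhou, and D. I. Inouye. Provable robustness to spurious correlations via invariant data for robust finetuning.

[II] R. Bai, E. Currie, Y. Ji, M. Kim, Z. Zhou, and D. I. Inouye. GRIT: Out-of-distribution robustness from finite and noisy invariant pairs. arXiv:2505.24843, revised version.

K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.

P. L. Bartlett, P. M. Long, G. Lugosi, and A. Tsigler. Benign overfitting in linear regression. *PNAS*, 2020.

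T. T. Cai, Z. Ma, and Y. Wu. Optimal estimation and rank detection for sparse spiked covariance matrices. *Probab. Theory Related Fields*, 2015.

T. T. Cai and A. Zhang. Rate-optimal perturbation bounds for singular subspaces with applications to high-dimensional statistics. *Ann. Statist.*, 2018.

J. Chen. Optimal rate of convergence for finite mixture models. *Ann. Statist.*, 1995.

S. Dasgupta and A. Gupta. An elementary proof of a theorem of Johnson and Lindenstrauss. *Random Structures & Algorithms*, 2003.

K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, 2001.

G. H. Golub and C. F. Van Loan. An analysis of the total least squares problem. *SIAM J. Numer. Anal.*, 1980.

I.-B. Haas, M. Meier, Y. Nakatsukasa, and T. Park. SuperPCA: subspace analysis and an efficient algorithm for high-dimensional PCA. arXiv:2609.26406, 2026.

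N. Halko, P.-G. Martinsson, and J. A. Tropp. Finding structure with randomness. *SIAM Review*, 2011.

C. Heinze-Deml and N. Meinshausen. Conditional variance penalties and domain shift robustness. *Machine Learning*, 2021.

D. Hsu, S. M. Kakade, and T. Zhang. A tail inequality for quadratic forms of subgaussian random vectors. *Electron. Commun. Probab.*, 2012.

Y. Liao, X. Tong, W. Wang, and D. Xiu. Fixed-order PCA: Theory for overestimated factor models. arXiv:2605.18448, 2026.

N. Vaswani and P. Narayanamurthy. Finite sample guarantees for PCA in non-isotropic and data-dependent noise. arXiv:1709.06255, 2017.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

A. R. Zhang, T. T. Cai, and Y. Wu. Heteroskedastic PCA: Algorithm, optimality, and applications. *Ann. Statist.*, 2022.

## A Expanded Related Works

**Learning from invariant pairs:** GRIT, the shift model and the risk decomposition are due to Bai et al. [I]. Bai et al. [II] also allow covariate shift in the stable features, analyze a quadratic consistency penalty, and show that their isotropic rate is tight for GRIT in dimension two. Penalizing prediction differences within pairs goes back at least to Heinze-Deml and Meinshausen [2021]. Program (1) combines such a penalty with the smallest-eigenvalue correction of total least squares [Golub and Van Loan, 1980].

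**Subspace estimation:** Optimal isotropic rates at the correct rank are given by Cai et al. [2015] and Cai and Zhang [2018]. Splitting the data along the row space of the signal comes from this literature, as does the rotated-spike family in Section C.3, Case 3. Zhang et al. [2022] treat noise covariances that are diagonal in a known basis, under an incoherence condition. Vaswani and Narayanamurthy [2017] allow a general covariance at $r=s$ and identify the resulting bias. Our bounds determine how spare rank reduces that bias and what error remains.

**Oversized subspaces:** Covering a subspace by a larger one underlies randomized range finding [Halko et al., 2011] and gap-free perturbation bounds [Allen-Zhu and Li, 2016]. Haas et al. [2026] bound the angle between leading signals and a larger sample subspace in the isotropic spiked model. Liao et al. [2026] study PCA with an overestimated number of factors. Our split of the noise into a head and a tail follows the approach of Bartlett et al. [2020]. Fourth-root rates caused by second-order identifiability are classical for mixtures [Chen, 1995]. To our knowledge, the rate (2), its optimality and the excess-risk rate of Theorems 3 and 4 are new.

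## B Extended Discussion of Theory

**Remark 1 (Source of the Fourth Root).** Two comparable spikes at a small angle $\psi$ produce a second eigenvalue of order $g\psi^2$. This eigenvalue is hidden until it exceeds $\omega$, which leaves an uncertainty $\psi\asymp\sqrt{\omega/g}$. The hardest angle depends on $k$, so the fourth-root rate is a worst-case statement. Instances with well-separated signal and noise spikes can converge faster.

**Limitations.** We still assume sub-Gaussian noise. Like the theorem it extends, Theorem 1 does not control how the training risk grows with $r$. Theorem 3 does control the training risk, but needs $k\gtrsim d$. Theorem 2 requires $r\le d/2$, and at constant confidence it involves $\Psi_{2q}$ in place of $\Psi_q$. We do not claim optimality for Proposition 1, and we report no experiments.

## C Proofs

### C.1 Previous Results and Proof of Lemma 1

Besides standard eigenvalue inequalities, we use the following facts.

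**Fact 1 [Hsu et al., 2012].** If $M\succeq0$ and $\mathbb Ee^{x^\top X}\le e^{x^\top Mx/2}$ for all $x$, then $\|X\|^2\le2\operatorname{tr}M+3u\|M\|$ with probability at least $1-e^{-u}$.

**Fact 2 [Vershynin, 2018, Chapters 2 and 4].** The unit sphere of $\mathbb R^h$ has an $\epsilon$-net of size at most $(1+2/\epsilon)^h$. The norm $\|M\|$ is at most twice the maximum of $\|Mx\|$ over a $\frac12$-net. For symmetric $M$, it is at most twice the maximum of $|x^\top Mx|$ over a $\frac14$-net. An average of $k$ independent centered variables of sub-exponential norm at most $1$ has absolute value at most $C(\sqrt{u/k}+u/k)$ with probability at least $1-2e^{-u}$.

**Fact 3 [Davidson and Szarek, 2001; Anderson, 1955].** If $k\ge16s$, a $k\times s$ standard Gaussian matrix has least singular value at least $\sqrt k/2$ with probability at least $1-e^{-k/32}$. For a centered Gaussian matrix $X$ and a fixed matrix $M$, $\mathbb P(\|M+X\|\ge u)\ge\mathbb P(\|X\|\ge u)$.

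**Fact 4 [Ball, 1997; Dasgupta and Gupta, 2003].** Let $f$ be uniform on the unit sphere of $\mathbb R^h$. For $\|v\|\le1$, $\mathbb P(v^\top f>1/4)\le e^{-h/32}$. For a projector $P$ of rank $\ell<h$, $\mathbb P(\|Pf\|^2\le e^{-9}\ell/h)\le e^{-4\ell}$.

*Proof of Lemma 1.* (a) The loss $\ell(a)=\log(1+e^{-a})$ is 1-Lipschitz. Hence the gap is at most $\mathbb E|w^\top\Delta|\le\sqrt{w^\top\Sigma^{\rm te}w}\le\sqrt{\kappa w^\top\Sigma_kw}$. For squared loss, $(a+b)^2\le2a^2+2b^2$ bounds the test risk by twice the training risk plus $2\kappa w^\top\Sigma_kw$.

(b) Here $\Delta=\rho yu$ and $\varphi(a)=(e\,\ell(a)+\ell(-a))/(1+e)$, so $\varphi'(1)=0$. If $w^\top u\le0$, the shift lowers each margin by $\rho|w^\top u|$. By convexity, the risk rises by at least $\rho|w^\top u|\,\mathbb E|\ell'(yw^\top x)|$. Each label has probability at least $1/4$, and $|\ell'(a)|+|\ell'(-a)|=1$. □

### C.2 Proof of Theorem 1 and Proposition 1

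#### C.2.1 Geometric Stability Analysis

**Lemma 2 (Containment).** *Let $M=AA^\top+G$, where $A\in\mathbb R^{d\times s}$ and $G\succeq\lambda I$ for some real $\lambda$. Let $s\le r<d$ and $\theta=\lambda_{r+1}(M)-\lambda$. Every unit vector $w$ orthogonal to the top $r$ eigenvectors of $M$ satisfies*
$$\|A^\top w\|^2\le\theta\qquad\text{and}\qquad\lambda_s(A^\top A)\,\|A^\top w\|^2\le4\theta\,\|G-\lambda I\| .$$

*Proof.* Put $G'=G-\lambda I\succeq0$ and $M'=AA^\top+G'$. The vector $w$ is a combination of eigenvectors of $M'$ with eigenvalues in $[0,\theta]$. Therefore
$$\|A^\top w\|^2+w^\top G'w\le\theta,\qquad\|M'w\|\le\theta .$$
This proves the first claim. It also gives $\|G'w\|^2\le\|G'\|\,w^\top G'w\le\theta\|G'\|$. Since $r\ge s$, Weyl's inequality gives $\theta\le\|G'\|$. Hence
$$\|AA^\top w\|\le\|M'w\|+\|G'w\|\le2\sqrt{\theta\|G'\|}.$$
Finally, $\|AA^\top w\|^2\ge\lambda_s(A^\top A)\|A^\top w\|^2$. □

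#### C.2.2 Concentration Inequalities

Let $\Xi=k^{-1/2}[\xi_1,\dots,\xi_k]$ and $\hat\Gamma=\Xi\Xi^\top$.

**Lemma 3 (Noise Concentration).** *Fix a matrix $S$ with $d$ columns, a matrix $W\in\mathbb R^{k\times\ell}$ with orthonormal columns, and a subspace $\mathcal H$ of dimension $h$. Each of the following holds with probability at least $1-\eta/10$.*

*(a) $\|S\Xi W\|^2\le C\big(\operatorname{tr}(S\Gamma S^\top)+(\ell+t)\|S\Gamma S^\top\|\big)/k$.*

*(b) $\|W^\top\Xi^\top x\|^2\le C\frac{h+\ell+t}k\,x^\top\Gamma x$ for all $x\in\mathcal H$.*

*(c) $|x^\top(\hat\Gamma-\Gamma)x|\le C\Big(\sqrt{\frac{h+t}k}+\frac{h+t}k\Big)x^\top\Gamma x$ for all $x\in\mathcal H$.*

*Proof.* For a unit vector $a\in\mathbb R^\ell$, independence shows that $S\Xi Wa$ satisfies Fact 1 with $M=K^2S\Gamma S^\top/k$. A union bound over a $\frac12$-net proves (a).

Almost surely, every $\xi_i$ is orthogonal to $\ker\Gamma$. We may thus replace $\mathcal H$ by a complement of $\mathcal H\cap\ker\Gamma$ in $\mathcal H$. Choose $S$ whose rows form a basis of this space with $S\Gamma S^\top=I$. Then (a) gives (b). For each unit vector $a$, the variables $(a^\top S\xi_i)^2$ are independent, have sub-exponential norm at most $CK^2$, and have average mean $1$. Fact 2 and a union bound over a $\frac14$-net give (c). □

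#### C.2.3 Decomposition and Final Bound

We may assume $r<d$. Abbreviate $\tau=\tau_q$ and $\varepsilon=\varepsilon_q$. Set $\nu=(s+q+t)/k$ if $q\ge1$, and $\nu=0$ if $q=0$. By hypothesis, $\nu$ is at most a small constant. The definitions give
$$\sigma^2\tfrac{d+t}k\le\tau,\qquad\nu(\sigma^2+\varepsilon+\tau)\le C\tau,\qquad\tau_0\le\tau+b_1 .\tag{3}$$
The second inequality uses $\nu\gamma_{q+1}\le\tau$ and $\omega\le\sqrt{\sigma^2\tau}\le\sigma^2+\tau$. The third uses $\gamma_1\le\gamma_{q+1}+b_1$ and $\nu\le1$.

**Step 1: Splitting the covariance.** Take a compact singular value decomposition $k^{-1/2}[v_1,\dots,v_k]=U\Lambda^{1/2}W^\top$, and put
$$Z=\Xi W,\qquad A=U\Lambda^{1/2}+Z,\qquad G=\Xi(I-WW^\top)\Xi^\top=\hat\Gamma-ZZ^\top .$$
Then $0\preceq G\preceq\hat\Gamma$, and
$$\tilde\Sigma_k=AA^\top+G,\qquad w^\top\Sigma_kw=\|(A-Z)^\top w\|^2\le2\|A^\top w\|^2+2\|Z^\top w\|^2 .\tag{4}$$

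**Step 2: The good event.** Let $\mathcal H$ be the span of the top $q$ eigenvectors of $\Gamma$, and let $T$ project onto $\mathcal H^\perp$. Apply Lemma 3(a) with left factor $T$ or $I_d$ and right factor $W$ or $I_k$. Apply parts (b) and (c) on $\mathcal H$ and on $\mathbb R^d$. These eight events hold together with probability at least $1-\eta$. We claim that on their intersection,
$$\|TZ\|^2\le C\tau,\qquad\|Z\|^2\le C(b_1+\tau),\tag{5}$$
$$\|T\hat\Gamma T\|\le\sigma^2+C(\varepsilon+\tau),\qquad\|\hat\Gamma\|\le\sigma^2+C(b_1+\varepsilon+\tau),\tag{6}$$
$$G\succeq\lambda I\quad\text{for }\lambda:=\sigma^2-C(\omega+\tau).\tag{7}$$

Part (a) and (3) give (5). Put $\zeta=C\big(\sqrt{(d+t)/k}+(d+t)/k\big)$, so that $\sigma^2\zeta\le C(\omega+\tau)$.

For (6), suppose first that $b_{q+1}\ge\sigma^2$. Then part (a) gives $\|T\hat\Gamma T\|\le C(\gamma_{q+1}+\tau)\le C(b_{q+1}+\tau)$. Otherwise, part (c) gives
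$$\|T\hat\Gamma T\|\le(1+\zeta)\gamma_{q+1}\le\sigma^2+b_{q+1}+2\sigma^2\zeta .$$
This proves the first bound. The same argument at $q=0$, together with (3), proves the second.

For (7), parts (b) and (c) give $G\succeq(1-\zeta)\Gamma$. If $\zeta\le1$, this implies $G\succeq(1-\zeta)\sigma^2I$. If $\zeta>1$, the same conclusion follows from $G\succeq0$.

**Step 3: Large noise directions.** We show that every unit vector $w$ satisfies
$$\|Z^\top w\|^2\le C\tau+C\nu\,(w^\top Gw-\sigma^2)_+ .\tag{8}$$
For $q=0$, this follows from (5). For $q\ge1$ and $x\in\mathcal H$, parts (b) and (c) give
$$\|Z^\top x\|^2\le C\nu\,x^\top\Gamma x,\qquad x^\top Gx\ge(1-C\sqrt\nu)\,x^\top\Gamma x\ge\tfrac12x^\top\Gamma x .$$
Take $x=w-Tw$. Since $0\preceq G\preceq\hat\Gamma$,
$$\|Z^\top x\|^2\le C\nu\,x^\top Gx\le C\nu\big(w^\top Gw+\|T\hat\Gamma T\|\big).$$
Now (8) follows from (3), (6) and $\|Z^\top Tw\|^2\le C\tau$.

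**Step 4: Combining the bounds.** Let $w$ be a unit vector with $w^\top\tilde Q_r=0$. Since $r\ge s+q$, the Weyl and Courant–Fischer inequalities give
$$w^\top Gw\le w^\top\tilde\Sigma_kw\le\lambda_{r+1}(\tilde\Sigma_k)\le\lambda_{q+1}(G)\le\|T\hat\Gamma T\|\le\sigma^2+C(\varepsilon+\tau).$$
By (8) and (3), $\|Z^\top w\|^2\le C\tau$.

Apply Lemma 2 with $\lambda$ from (7). We have $\theta\le C(\varepsilon+\tau)$ and $\|G-\lambda I\|\le C(b_1+\varepsilon+\tau)$. If $\|Z\|^2\le g/4$, then $\lambda_s(A^\top A)\ge g/4$, and we use both bounds of the lemma. Otherwise $b_1+\tau\ge cg$ by (5), and we use the first. In both cases,
$$\|A^\top w\|^2\le C(\varepsilon+\tau)\min\Big\{1,\frac{b_1+\varepsilon+\tau}g\Big\}\le C\big(\Psi_q+\varepsilon\min\{1,\tau/g\}\big).$$
The last term is at most $\tau$ when $\varepsilon\le g$. When $\varepsilon>g$, it is at most $\varepsilon\le\Psi_q$. Thus (4) gives $w^\top\Sigma_kw\le C\Psi_q$. Lemma 1(a) and its squared-loss version complete the proof of Theorem 1. □

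*Proof of Proposition 1.* Up to scaling, the enlarged covariance is $M=\tilde\Sigma_k+E$, where $E\succeq0$ has rank at most $m$. Consider unit vectors $x$ orthogonal to $\operatorname{range}E$, to $\mathcal H$, and to the top $j$ eigenvectors of $\Sigma_k$. By (5) and (6),
$$x^\top Mx\le2\lambda_{j+1}(\Sigma_k)+2\|TZ\|^2+\|T\hat\Gamma T\|\le\sigma^2+CD,\qquad D:=\lambda_{j+1}(\Sigma_k)+\varepsilon+\tau .$$
These vectors fill the sphere of a subspace of codimension at most $r$, so $\lambda_{r+1}(M)\le\sigma^2+CD$. Every feasible unit vector $w$ therefore satisfies $\|A^\top w\|^2+w^\top Gw\le\sigma^2+CD$. Now (7) gives $\|A^\top w\|^2\le CD$, and (8) gives $\|Z^\top w\|^2\le CD$. Conclude with (4) and Lemma 1(a). □

### C.3 Proof of Theorem 2

Write $\mathbb R^d=\mathbb R^s\times\mathbb R^n$ with $n=d-s$, and let $e_1,\dots,e_s$ be the standard basis of the first factor. Any randomness of the rule is treated as part of the data.

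#### C.3.1 Reductions

**Lemma 4 (Graph Reduction).** *Each subspace $\mathcal W$ of dimension $d-r$ determines a subspace $\mathcal K\subseteq\mathbb R^n$ of codimension $q$ and a matrix $J\in\mathbb R^{n\times s}$ with the following property. If $\mathcal S_{\rm sp}$ is the range of $X=\binom{I_s}{Y}$ and $\|Y\|\le1/2$, then*
$$\operatorname{mis}(\mathcal W)\ge\tfrac14\min\{1,\|P_{\mathcal K}(Y-J)\|\}.$$

*Proof.* We have $\|P_{\rm sp}w\|\ge\|X^\top w\|/\|X\|$ and $\|X\|\le\sqrt5/2$. Suppose some unit vector $w=(w_1,w_2)\in\mathcal W$ has $\|w_1\|>\|w_2\|$. Then $\|X^\top w\|\ge\|w_1\|/2\ge1/(2\sqrt2)$. Hence $\operatorname{mis}(\mathcal W)\ge1/\sqrt{10}$, and any fixed $\mathcal K$ and $J$ work.

Otherwise, $\mathcal W=\{(-J^\top w_2,w_2):w_2\in\mathcal K\}$ for some $J$ and some $\mathcal K$ of dimension $d-r=n-q$. On this space, $X^\top w=(Y-J)^\top w_2$ and $\|w\|\le\sqrt2\|w_2\|$. Maximizing over $w_2$ proves the claim. □

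The next lemma combines the usual Fano and two-point arguments.

**Lemma 5 (Change of Measure).** *Let $L,L'\ge0$. Suppose that $\mathrm{KL}(\mathbb P\|\mathbb Q)$ and $\mathrm{KL}(\mathbb Q\|\mathbb P)$ are at most $(L+L')/16$, and that $\mathbb Q(F^c)\le\min\{1/2,e^{-L}\}$. Then $\mathbb P(F)\ge e^{-L'/4}/8$.*

*Proof.* Data processing gives $\mathrm{KL}(\mathbb P\|\mathbb Q)\ge\mathbb P(E)\log(1/\mathbb Q(E))-\log2$ for every event $E$. If $L\ge\max\{L',4\}$, take $E=F^c$ to get $\mathbb P(F^c)\le1/8+(\log2)/4\le1/2$. Otherwise, both divergences are at most $L'/8+1/4$. Exchange the two measures and take $E=F$ to get $\mathbb P(F)\ge\frac14e^{-L'/4-1/2}$. □

Both directions of the divergence between $\mathcal N(0,\sigma^2)^{\otimes k}$ and $\mathcal N(0,\sigma^2+\vartheta)^{\otimes k}$, where $\vartheta\ge0$, satisfy
$$\mathrm{KL}\le k\vartheta^2/(4\sigma^4).\tag{9}$$
Indeed, for $x\ge0$, both $x-\log(1+x)$ and $\log(1+x)-x/(1+x)$ are at most $x^2/2$.

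Now put
$$\Theta_1=\min\{1,\tau_p/g\},\qquad\Theta_2=\min\{1,\varepsilon_p/g\}\,\min\{1,(b_1+\varepsilon_p)/g\}.$$
Then $\min\{1,\Psi_p/g\}\le\Theta_1+\Theta_2$. Call an instance *admissible* if it meets the conditions of Theorem 2 and has $\|Y\|\le1/2$. For each $i$ with $\Theta_i>0$, we construct a random instance such that
$$\mathbb P(\text{not admissible})\le e^{-t},\qquad\mathbb P\big(\|P_{\mathcal K}(Y-J)\|^2\ge c\,\Theta_i\big)\ge e^{-t/2}.\tag{10}$$
Given the instance, the noise is always i.i.d. Gaussian. By averaging and Lemma 4, some fixed admissible instance then has $\operatorname{mis}^2\ge c\Theta_i$ with probability at least $e^{-t/2}-e^{-t}$. This exceeds $\eta=e^{1-t}$ for $t\ge3$. Choosing the larger $\Theta_i$ proves the theorem.

#### C.3.2 The Sampling Term $\Theta_1$

Let $\Gamma_\perp$ be the $n\times n$ diagonal matrix with entries $\gamma_{\max\{j,p+1\}}$, and take $\Gamma=\operatorname{diag}(\sigma^2I_s,\Gamma_\perp)$. Its excess has eigenvalues bounded by the $b_j$.

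Draw the columns of $Y$ independently from $\mathcal N(0,\chi\Gamma_\perp/(kg))$, where $\chi=c_0\min\{1,g/\tau_p\}$. Fix $W\in\mathbb R^{k\times s}$ with orthonormal columns, and set $[v_1,\dots,v_k]=\sqrt{kg}\,XW^\top$. Then $\lambda_s(\Sigma_k)\ge g$. Lemma 3(a), applied to the $s$ columns of $Y$, gives $\|Y\|^2\le C\chi\tau_p/g\le1/4$ with probability at least $1-e^{-t}$, provided $c_0\le1$ is small enough.

The data depend on $Y$ only through the lower block of $(kg)^{-1/2}[\delta_1,\dots,\delta_k]W$. This block equals $Y$ plus independent $\mathcal N(0,\Gamma_\perp/(kg))$ columns. Given the data, the columns of $Y$ are therefore independent Gaussians with covariance $\frac\chi{1+\chi}\Gamma_\perp/(kg)$.

Let $\bar\lambda_i$ be the eigenvalues of the compression of $\Gamma_\perp$ to $\mathcal K$. By Fact 3, conditionally on the data, $\|P_{\mathcal K}(Y-J)\|^2$ stochastically dominates $\frac\chi{2kg}\|H\|^2$. Here $H_{il}=\bar\lambda_i^{1/2}N_{il}$, with independent standard Gaussians $N_{il}$.

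Using the first column and the first row of $H$,
$$2\|H\|^2\ge S:=\sum_i\bar\lambda_iN_{i1}^2+\bar\lambda_1\sum_{l\le s}N_{1l}^2 .$$
Since $\mathbb ES^2\le3(\mathbb ES)^2$, the Paley–Zygmund inequality gives $S\ge\frac12(\sum_i\bar\lambda_i+s\bar\lambda_1)$ with probability at least $1/12$. Also, for $t\ge C$, $\|H\|^2\ge\bar\lambda_1N_{11}^2\ge t\bar\lambda_1/4$ with probability at least $e^{-t/2}$. Taking the larger of these two thresholds, we obtain
$$\|H\|^2\ge c\Big(\sum_i\bar\lambda_i+(s+t)\bar\lambda_1\Big)$$
with probability at least $e^{-t/2}$.

We have $n-p\ge d-2r+s\ge s$. Interlacing therefore gives
$$\bar\lambda_1\ge\gamma_{p+1},\qquad\sum_i\bar\lambda_i\ge(p-q)\gamma_{p+1}+\sum_{j=p+1}^n\gamma_j\ge(p-q)\gamma_{p+1}+\frac12\sum_{j>p}\gamma_j .$$
Both choices of $p$ satisfy $p\le2(p-q)+t$. Hence $\sum_i\bar\lambda_i+(s+t)\bar\lambda_1\ge k\tau_p/2$. Since $\chi\tau_p/g=c_0\Theta_1$, this proves (10) for $\Theta_1$.

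#### C.3.3 The Confounding Term $\Theta_2$

Let $f\in\mathbb R^n$ be a unit vector. Let $a$ be a positive multiple of $e_1+\tan\psi\,f$ with $\|a\|^2\ge4g$. Using independent standard Gaussians $N_{il}$, set
$$v_i=N_{i1}a+2\sqrt g\sum_{l=2}^sN_{il}e_l .\tag{11}$$
Then $Y=\tan\psi\,fe_1^\top$. By Fact 3, $\lambda_s(\Sigma_k)\ge g$ except with probability $e^{-k/32}\le e^{-t}$. After integrating out the $N_{il}$, the pairs are i.i.d. centered Gaussians given $f$.

The main construction divides a fixed covariance between signal and noise. For $0\le\vartheta,\varrho\le g$, put
$$a=2\sqrt g\,e_1+\sqrt{\frac{\vartheta\varrho}{4g+\varrho}}\,f,\qquad a'=\sqrt\varrho\,e_1-\sqrt{\frac{4g\vartheta}{4g+\varrho}}\,f .\tag{12}$$
The cross terms cancel, and
$$aa^\top+a'a'^\top=(4g+\varrho)e_1e_1^\top+\vartheta ff^\top,\qquad\|a'\|^2\le\varrho+\vartheta,\qquad\frac{\vartheta\varrho}{20g^2}\le\tan^2\psi\le\frac1{16}.\tag{13}$$

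**Case 1: $b_{p+1}\ge\omega$.** Fix a subspace $\mathcal F\subseteq\mathbb R^n$ of dimension $p+1$, and draw $f$ uniformly from its unit sphere. Use (12) with $\varrho=\min\{b_1/2,g\}$ and $\vartheta=\min\{b_{p+1}/2,g\}$, and let
$$B=a'a'^\top+\vartheta(P_{\mathcal F}-ff^\top).$$
The nonzero eigenvalues of $B$ are $\|a'\|^2\le b_1$ and $p$ copies of $\vartheta\le b_{p+1}$, as required. Since $\varepsilon_p\le2b_{p+1}$, we have $\tan^2\psi\ge c\Theta_2$. By (13), the law of the pairs does not depend on $f$. Thus $f$ is independent of $(\mathcal K,J)$.

The space $\mathcal K_0=\mathcal K\cap\mathcal F$ has dimension at least $p+1-q$. For at least one choice of sign,
$$\|P_{\mathcal K_0}(\pm\tan\psi\,f-Je_1)\|\ge\tan\psi\,\|P_{\mathcal K_0}f\| .$$
Since $f$ and $-f$ have the same law,
$$\mathbb P\big(\|P_{\mathcal K}(Y-J)\|\ge\tfrac12\tan\psi\big)\ge\tfrac12\,\mathbb P\big(\|P_{\mathcal K_0}f\|\ge\tfrac12\big).$$
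If $p=2q$, then $\mathcal K_0$ has more than half the dimension of $\mathcal F$, so the last probability is at least $1/2$ by symmetry. If $p=q$, it is at least the measure of a cap $\{f:v^\top f\ge1/2\}$. This measure is at least $3^{-(q+1)}$, by Fact 2 with $\epsilon=1$. In both cases, our conditions on $t$ give (10).

In the two remaining cases $\sigma>0$, and we draw $f$ uniformly from the unit sphere of $\mathbb R^n$.

**Case 2: $b_{p+1}<\omega\le b_1$.** Use (12) with $\varrho=\min\{b_1/2,g\}$ and $\vartheta=\min\{\omega/2,g\}$, and let $B=a'a'^\top$. Then $\|B\|\le b_1$. Since $\varepsilon_p\le2\omega\le2b_1$, we have $\tan^2\psi\ge c\Theta_2$. By (13), the pair covariance depends on $f$ only through $\vartheta ff^\top$. Define a reference law by deleting that term. By (9), both divergences are at most $(d+t)/16$.

**Case 3: $\omega>b_1$.** Let $B=0$ and $a=2\sqrt g(\cos\psi\,e_1+\sin\psi\,f)$, where $\sin\psi=\frac1{16}\min\{1,\omega/g\}$. Again $c\Theta_2\le\tan^2\psi\le1/4$. Take the reference law with $\psi=0$. Both divergences equal
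$$\frac k2\cdot\frac{(4g)^2\sin^2\psi}{\sigma^2(\sigma^2+4g)}\le\frac{d+t}{32}.$$

**Conclusion for Cases 2 and 3.** As a function of the data, choose a subspace $\mathcal K_1\subset\mathcal K$ orthogonal to $Je_1$ and of dimension $d-r-1\ge d/4$. Then
$$\|P_{\mathcal K}(Y-J)\|\ge\tan\psi\,\|P_{\mathcal K_1}f\| .$$
Let $F=\{\|P_{\mathcal K_1}f\|^2>e^{-9}/4\}$. Let $\mathbb P$ be the joint law of $f$ and the data. Let $\mathbb Q$ draw the data from the reference law, independently of $f$. Fact 4 gives $\mathbb Q(F^c)\le e^{-d}$. Lemma 5 with $L=d$ and $L'=t$ gives $\mathbb P(F)\ge e^{-t/4}/8\ge e^{-t/2}$. This proves (10). □

### C.4 Proof of Theorem 3

In the notation of Section C.2.3,
$$x^\top(\tilde\Sigma_k-\Sigma_k-\Gamma)x=2\,x^\top U\Lambda^{1/2}Z^\top x+x^\top(\hat\Gamma-\Gamma)x .$$
Apply Lemma 3(b) and (c) on $\mathbb R^d$, and use $2\sqrt{(x^\top\Sigma_kx)(x^\top\Gamma x)}\le x^\top(\Sigma_k+\Gamma)x$. With probability at least $1-\eta$,
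$$(1-\zeta)(\Sigma_k+\Gamma)\preceq\tilde\Sigma_k\preceq(1+\zeta)(\Sigma_k+\Gamma),\qquad\zeta=C\sqrt{(d+t)/k}\le\tfrac12 .$$
Since $\Sigma_kw^*=0$, it follows that
$$(1-\zeta)\sigma^2\le\lambda_d(\tilde\Sigma_k)\le\frac{w^{*\top}\tilde\Sigma_kw^*}{\|w^*\|^2}\le(1+\zeta)(\sigma^2+\beta).$$
The two ends differ by at most $2E$, where $E=\beta+\zeta\sigma^2$. Hence, for all $\|w\|\le R$,
$$w^{*\top}\bar\Sigma_kw^*\le2ER^2,\qquad w^\top\bar\Sigma_kw\ge\tfrac12w^\top\Sigma_kw-2ER^2 .\tag{14}$$
Let $D$ denote the supremum in the theorem. Lemma 1(a), (14) and the optimality of $\hat w$ give
$$\begin{aligned}\mathcal L_{\rm te}(\hat w)&\le\mathcal L_{\rm tr}(\hat w)+\sqrt{2\bar\kappa\,\hat w^\top\bar\Sigma_k\hat w}+2R\sqrt{\bar\kappa E}\\&\le\mathcal L_{\rm tr}(w^*)+\sqrt{2\bar\kappa\,w^{*\top}\bar\Sigma_kw^*}+2R\sqrt{\bar\kappa E}+2D\\&\le\mathcal L_{\rm te}(w^*)+4R\sqrt{\bar\kappa E}+2D .\qquad\square\end{aligned}$$

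### C.5 Proof of Theorem 4

**Step 1: The random instance.** We use the coordinates of Section C.3. Fix a unit vector $\mu\in\mathbb R^n$. Draw $h$ uniformly from the unit sphere of $\mathbb R^n\cap\mu^\perp$, a space of dimension at least $d/4$. Draw independent uniform signs $\varsigma,\varsigma'$, and put
$$m_h=\frac{\mu+h}{\sqrt2},\qquad f=\varsigma'\,\frac{\mu-h}{\sqrt2},\qquad w^*=Rm_h .$$
Set
$$(\vartheta,\iota)=\begin{cases}(\min\{g,\beta\},\,0)&\text{if }\beta\ge\sigma^2\sqrt{d/k},\\(\min\{g,\sigma^2\sqrt{d/k}/25\},\,1)&\text{otherwise.}\end{cases}$$
Generate the signals by (11) and (12) with $\varrho=g$, and let
$$B=a'a'^\top+\vartheta\big(P_{\mathbb R^n}-ff^\top-\iota\,m_hm_h^\top\big)\succeq0 .$$
The vector $m_h$ is orthogonal to $f$ and to $e_1,\dots,e_s$. Hence $w^*$ is invariant and $m_h^\top Bm_h=(1-\iota)\vartheta\le\beta$.

Use the task of Lemma 1(b) with $x=\sqrt2\mu/R$ and $u=\varsigma a/\|a\|$. Its training distribution does not depend on the hidden variables. Since $w^{*\top}x=1$, the predictor $w^*$ minimizes the training risk.

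**Step 2: The learner cannot locate $h$.** By (13), the pair covariance is a fixed matrix minus $\iota\vartheta m_hm_h^\top$. In particular, the two signs are independent of $(h,\hat w)$. Let $\mathbb Q$ draw the pairs with that fixed covariance, independently of $h$. If $\iota=0$, both divergences vanish. If $\iota=1$, they are at most $d/2500$ by (9).

Let $F=\{\hat w^\top h\le R/4\}$. Symmetry and Fact 4 give $\mathbb Q(F^c)\le\min\{1/2,e^{-d/128}\}$. Lemma 5 with $L=d/128$ and $L'=0$ yields $\mathbb P(F)\ge1/8$.

**Step 3: The resulting risk.** Given $(h,\hat w)$, with probability at least $1/4$ both terms of
$$\hat w^\top u=\varsigma\cos\psi\,\hat w^\top e_1+\varsigma\varsigma'\sin\psi\,\hat w^\top(\mu-h)/\sqrt2$$
are nonpositive. In that case Lemma 1(b) gives
$$\mathcal L_{\rm te}(\hat w)-\mathcal L_{\rm te}(w^*)\ge\big[\varphi(\hat w^\top x)-\varphi(1)\big]+\frac{\rho\sin\psi}{4\sqrt2}\,|\hat w^\top(\mu-h)| .$$
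If $\hat w^\top x\le1/2$, the bracket is at least $\varphi(1/2)-\varphi(1)>0$. Otherwise $\hat w^\top\mu>R/(2\sqrt2)$, so $\hat w^\top(\mu-h)\ge R/10$ on $F$. By (13),
$$\sin^2\psi\ge c\,\vartheta/g\ge c\min\big\{1,(\beta+\sigma^2\sqrt{d/k})/g\big\}.$$
Thus the claimed inequality and the condition $\lambda_s(\Sigma_k)\ge g$ hold together with probability at least $1/32-e^{-k/32}\ge1/50$. Averaging yields a fixed instance.

**Step 4: Unrestricted learners.** In Step 1, replace the threshold $\sigma^2\sqrt{d/k}$ by $\sigma^2/\sqrt k$, and use $\vartheta=\min\{g,\sigma^2/(2\sqrt k)\}$ when $\iota=1$. Both divergences are then at most $1/16$. Symmetry alone gives $\mathbb Q(F^c)\le1/2$, whatever the norm of $\hat w$. Lemma 5 with $L=0$ and $L'=1$ gives $\mathbb P(F)\ge e^{-1/4}/8$. Step 3 is unchanged, and $e^{-1/4}/32-e^{-k/32}\ge1/50$ for $k\ge C$. □
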